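# Dimension-Free Ensemble Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration methods often measure uncertainty by the disagreement of a small ensemble that is randomized once and then trained on data chosen by that same disagreement. For linear models, existing guarantees either redraw the randomness or need at least as many members as there are dimensions or actions. We show that neither is necessary when selection is soft. Suppose one of $N$ candidates is drawn with probability proportional to the $\beta$-th power of its estimated predictive standard deviation. Then $O(\beta\log(NT/\delta))$ members estimate the posterior variance of every candidate within a constant factor for $T$ rounds, with probability $1-\delta$. This holds in any dimension and for adaptively chosen candidates. In dimension $d$ we prove that $\Omega(\min\{\beta,d\})$ members are necessary, so the dependence on $\beta$ is optimal. As consequences, ensembles of polylogarithmic size that are never redrawn provide a valid stopping rule for active regression and achieve $\widetilde O(\sqrt{dT})$ regret in finite-action linear bandits.

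## 1 INTRODUCTION

An agent that chooses its own data needs to know where its model is uncertain. A common solution is to train several randomized copies of the model and collect data where they disagree. This creates a feedback loop: the data depend on the randomness of the ensemble, so the members are no longer independent posterior samples. They may come to agree about a point on which little has been learned.

**Ensembles in deep exploration.** Disagreement is used as an intrinsic reward (Pathak et al., 2019) and as a distribution over training goals (Zhang et al., 2020). Randomized priors (Osband et al., 2018) and random network distillation (Burda et al., 2019) rely on related quantities. These ensembles are *small* compared with the number of parameters. They are also *persistent*: initializations and label perturbations are drawn once and kept, because redrawing them would require retraining.

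**Theory of ensembles.** Existing analyses give up one of these two properties, even for linear models. Ash et al. (2022) obtain regret bounds with logarithmically many members by redrawing past perturbations. For their persistent variant they handle multi-armed bandits, and they leave general linear features open. Analyses of ensemble sampling (Lu and Van Roy, 2017) keep persistence, but use $\Theta(d\log T)$ members in dimension $d$ (Janz et al., 2024, 2026), or $\Theta(N\log T)$ members for $N$ actions (Lee and Oh, 2024). The refinement of Hwang and Oh (2026) still takes a union bound over a net of directions.

**Objective.** We address the following question:

> *Can a persistent ensemble whose size does not grow with the dimension give valid uncertainty estimates on data that it selects itself?*

**Contributions.**

- We answer positively for soft selection rules. With exponent $\beta\ge1$, adaptivity multiplies the usual Johnson–Lindenstrauss sample size by only $O(\beta)$. Sampling in proportion to the predictive standard deviation or variance therefore costs a constant factor.
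- We show that the factor $\beta$ is necessary. For noiseless observations, the required size is $\min\{\beta,d\}$ up to one logarithmic factor.
- We design SoftGate, which either returns an informative candidate or certifies that none is left. It needs $O(\log^2(NT/\delta))$ members when the noise level matches the target accuracy.
- We obtain $\widetilde O(\sqrt{dT})$ regret for linear bandits with changing, oblivious action sets, using polylogarithmically many persistent members.

### 1.1 Additional Related Work

**Adaptive sketching.** An ensemble is a Gaussian sketch of the posterior covariance. Linear sketches can be defeated by adaptive queries (Hardt and Woodruff, 2013). Generic protection against $K$ adaptive changes uses about $K$ independent copies (Ben-Eliezer et al., 2020), or $\sqrt K$ copies through differential privacy (Hassidim et al., 2020). In our applications $K$ can be of order $d$. We avoid this cost by using the fact that a selected direction is also trained on.

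**Committees and random pivoting.** The analysis of query by committee (Freund et al., 1997) draws fresh hypotheses for each candidate. With exact variances and no noise, our selection rules are the Gibbs pivoting rules of Chen et al. (2022) and Steinerberger (2024), where $\beta=2$ is randomly pivoted Cholesky. Melgaard and Gu (2015) reuse a sketch for greedy pivots, and Divan and Gilles (2026) use a fresh sketch block for each random pivot.

## 2 ADAPTIVE CALIBRATION

The interaction lasts at most $T$ rounds. In round $t$ the environment shows a *menu* of at most $N$ options $(x_{t,i},\nu_{t,i},w_{t,i})$. Each consists of a feature vector in $\mathbb R^d$, a noise level $\nu_{t,i}\ge0$ and a weight $w_{t,i}\ge0$. The learner selects an index $I_t$. We write $(x_t,\nu_t)$ for the selected vector and noise level.

**Definition 1** (Persistent ensemble). Let $W\in\mathbb R^{d\times M}$ and $\xi_1,\dots,\xi_T\in\mathbb R^M$ have independent standard Gaussian entries. Set $\Sigma_1=I$, $R_1=W$, and
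$$
\gamma_t=\frac{\Sigma_tx_t}{x_t^\top\Sigma_tx_t+\nu_t^2},\qquad
\Sigma_{t+1}=\Sigma_t-\gamma_tx_t^\top\Sigma_t,\qquad
R_{t+1}=R_t-\gamma_t\big(x_t^\top R_t+\nu_t\xi_t^\top\big).\tag{1}
$$
The *uncertainty* and the *disagreement* at $x$ are
$$
\sigma_t^2(x)\triangleq x^\top\Sigma_tx,\qquad \hat\sigma_t^2(x)\triangleq\|R_t^\top x\|^2/M .
$$

Equation (1) is recursive least squares. With positive noise levels, $\Sigma_t^{-1}=I+\sum_{s<t}x_sx_s^\top/\nu_s^2$. Given labels $y_s$, member $j$ minimizes
$$
\|\theta-W_{\cdot j}\|^2+\sum_{s<t}\big(\langle x_s,\theta\rangle-y_s+\nu_s\xi_{s,j}\big)^2/\nu_s^2,
$$
and column $j$ of $R_t$ is its deviation from the unperturbed ridge estimate. With zero noise, $\Sigma_t$ is the orthogonal projection onto $\{x_1,\dots,x_{t-1}\}^\perp$ and $R_t=\Sigma_tW$. Each member is then the interpolant closest to its initialization.

**Assumption 2.** Menu $t$ is a function of $(\zeta,I_1,\dots,I_{t-1})$, where $\zeta$ is independent of the learner's randomness. It contains an option with $w>0$ and $\sigma_t^2(x)+\nu^2>0$.

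Since $\zeta$ can include the label noise, menus may depend arbitrarily on all past selections and labels. An option with weight zero is a test point. An option with $x=0$ and $\nu>0$ leaves the ensemble unchanged, so we may pad any interaction to exactly $T$ rounds.

**Definition 3** (Soft selection and calibration). For $\beta\ge1$, the *$\beta$-rule* selects option $i$ with probability proportional to
$$
w_{t,i}\big(\hat\sigma_t^2(x_{t,i})+\nu_{t,i}^2\big)^{\beta/2}.\tag{2}
$$
The ensemble is *$(\eta,\delta)$-calibrated* if, with probability at least $1-\delta$,
$$
\big|\hat\sigma_t^2(x_{t,i})-\sigma_t^2(x_{t,i})\big|\le\eta\,\sigma_t^2(x_{t,i})\qquad\text{for all } t\le T\text{ and all } i.\tag{3}
$$

*Remark 1.* With $\nu=0$ and $\beta=1$, rule (2) samples in proportion to the standard deviation, as in Zhang et al. (2020). With a common $\nu>0$, it is a softmax with inverse temperature $\beta$ of the estimated information gain $\frac12\log(1+\hat\sigma^2/\nu^2)$.

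*Remark 2.* The unbiased sample variance of $M+1$ members is also covered. Multiplying (1) on the right by an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{M+1}$ gives Definition 1 with size $M$.

**Lower bound.** The feedback loop has a cost that grows with $\beta$ (proof in Appendix A).

**Lemma 4.** Let $d\ge2$ and $k=\min\{\lfloor\beta\rfloor,d-1\}$. There is a fixed sequence of $k$ noiseless menus, each with three options, with the following property. For every $M$, there are a round $t$ and a vector $x$ in its menu such that, under the $\beta$-rule and with probability at least $3/4$,
$$
\hat\sigma_t^2(x)\le\frac{6400\,M}{k}\,\sigma_t^2(x),\qquad\text{while }\sigma_t^2(x)\ge\tfrac12 .
$$

## 3 OUR SOFTGATE APPROACH

Exploration algorithms usually select the most uncertain candidate and stop when its uncertainty is small. Algorithm 1 makes both decisions with one draw from the $\beta$-rule. The constant $C_0$ is that of Theorem 5 below.

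> **Algorithm 1: SoftGate$(\epsilon,\nu,\iota)$**
>
> **Input:** accuracy $\epsilon>0$, noise level $\nu\ge\epsilon$, confidence parameter $\iota\ge1$.
>
> Set $\beta=8\iota\nu^2/\epsilon^2$. Initialize an ensemble with $M=\lceil4C_0\beta\iota\rceil$ members.
>
> In each round $t$:
> 1. Receive a set $\mathcal X_t$ of at most $N$ vectors and a flag, *live* or *frozen*.
> 2. Give each $x\in\mathcal X_t$ the score $(\hat\sigma_t^2(x)+\nu^2)^{\beta/2}$. Give PASS the score $(\epsilon^2+\nu^2)^{\beta/2}$.
> 3. Draw an output with probability proportional to its score.
> 4. If the round is live and the output is a vector $x$, apply update (1) with $(x,\nu)$.

**□ Selection and stopping.** The exponent is large enough to make low-scoring outputs unlikely. It stays logarithmic as long as $\nu$ is comparable to $\epsilon$. When labels have unit noise, we arrange this by letting one update represent many observations.

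**□ Frozen rounds.** In a frozen round the gate is consulted but not trained, and its output must not influence its later inputs. Frozen rounds are used only in Section 6.

## 4 ENSEMBLE SIZE GUARANTEES

**□ Guarantee for the $\beta$-rule.** Our main result has no dependence on the dimension, the feature norms, the weights or the noise levels.

**Theorem 5.** There is an absolute constant $C_0$ such that the following holds. Let $\beta\ge1$, $\eta\in(0,1/2]$ and $\delta\in(0,1)$. Under Assumption 2, an ensemble that follows the $\beta$-rule is $(\eta,\delta)$-calibrated whenever
$$
M\ \ge\ C_0\,\frac{\beta}{\eta^2}\,\log\frac{8NT}{\delta}.
$$

The proof uses the features only through their inner products, so it also applies to kernels. For $\beta=2$ and $\nu=0$, it shows that one reused sketch of logarithmic width gives all pivot probabilities of randomly pivoted Cholesky within a factor $(1+\eta)/(1-\eta)$.

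**Corollary 6.** Let $d\ge2$, $N\ge3$, $T\ge d$ and $\delta\le1/2$. The smallest size that makes the $\beta$-rule $(1/2,\delta)$-calibrated in every noiseless environment is $\Omega(\min\{\beta,d\})$ and $O(\min\{\beta,d\}\log(NT/\delta))$.

**□ Guarantee for SoftGate.**

**Theorem 7.** Run SoftGate for at most $T$ rounds with $\iota=\log(32NT/\delta)$. Suppose that each set and flag is a function of independent randomness $\zeta$ and of the outputs of earlier live rounds. With probability at least $1-\delta$:

(i) whenever the output is PASS, $\sigma_t(x)\le2\epsilon$ for all $x\in\mathcal X_t$;

(ii) the vectors $x^{(1)},\dots,x^{(K)}$ on which the gate trains satisfy
$$
K\le\frac{4\nu^2}{\epsilon^2}\log\det\Big(I+\nu^{-2}\sum_{k\le K}x^{(k)}x^{(k)\top}\Big).
$$

With $\nu=\epsilon$, a committee of $O(\iota^2)$ members thus "knows what it knows" (Li et al., 2008) on an adaptive stream. On a fixed pool, PASS is a stopping rule.

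**Corollary 8.** Let $\mathcal X$ consist of $N$ vectors in the unit ball. Let labels be $\langle x,\theta^\star\rangle$ plus independent 1-sub-Gaussian noise, with $\|\theta^\star\|\le1$. For $\epsilon\in(0,1]$, run the gate of Theorem 7 on $\mathcal X$ with $\nu=\epsilon$, all rounds live, and $T=\lfloor d(10+16\log(1/\epsilon))\rfloor+1$. Average $\lceil\epsilon^{-2}\rceil$ labels for each output. With probability at least $1-2\delta$, a PASS occurs within $T$ rounds, and the ridge estimate at the first PASS satisfies
$$
\max_{x\in\mathcal X}|\langle x,\hat\theta-\theta^\star\rangle|\le2\epsilon\big(1+\sqrt{2\log(2N/\delta)}\big).
$$

**Comparison with existing bounds.** Janz et al. (2024) control the disagreement in all directions at once, which is impossible when $M<d$ and $\Sigma_t$ has full rank. Theorem 5 controls only the candidates actually shown, although these are chosen adaptively. To our knowledge, it is the first dimension-free calibration guarantee for a persistent ensemble against an adaptive environment. We do not know whether the product $\beta\log(NT/\delta)$ can be replaced by a sum.

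## 5 ANALYSIS OVERVIEW

The proof of Theorem 5 (Appendix B) studies the law of the ensemble's randomness *given the selections*. It has four steps.

**▷ *Key step ①: Selected directions are nearly orthogonal.*** Stack all perturbations in one Gaussian matrix $G$. For a fixed history, each score depends on $G$ through a single projection $G^\top b$. Training removes the selected direction from all later residuals. As a result, the selected vectors satisfy $\sum_tb_tb_t^\top\preceq4I$, however long the interaction lasts.

**▷ *Key step ②: Each score has small curvature.*** We clip the scores from below, which changes nothing on the event (3). Each log-score then has curvature $O(\beta/M)$, and only along its own direction $b$.

**▷ *Key step ③: No overestimation.*** We reveal an auxiliary exponential clock in each round, which removes the denominator of (2) from the likelihood. The posterior of $G$ becomes even and $(1-O(\beta/M))$-strongly log-concave. This bounds the upper tail of the disagreement.

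**▷ *Key step ④: No underestimation.*** Unselected options also reveal information about $G$. A matrix martingale bound shows that their probability-weighted mass in any direction is logarithmic. This controls the Laplacian of the log-likelihood along the tested direction, and integration by parts turns that control into a lower tail bound.

## 6 USING SOFTGATE IN LINEAR BANDITS

Let $\mathcal X_1,\dots,\mathcal X_T$ be sets of at most $N$ vectors in the unit ball, fixed in advance and revealed one at a time. Playing $x_t\in\mathcal X_t$ yields $\langle x_t,\theta^\star\rangle$ plus noise, where $\|\theta^\star\|\le1$ and the noise variables are independent and 1-sub-Gaussian. The regret is $\mathrm{Reg}_T=\sum_t\max_{x\in\mathcal X_t}\langle x-x_t,\theta^\star\rangle$.

An action may be offered only once, so we cannot average repeated labels. Instead, a gate trains on a random fraction $2^{-j}$ of its outputs and gives each the weight $2^j$, as in online row sampling (Cohen et al., 2016). We arrange the gates in the elimination layers of Auer (2002) and Chu et al. (2011).

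> **Algorithm 2: SoftGate with elimination**
>
> Set $L=\lceil\log_2T\rceil$, $\iota=\log(36NT^4/\delta)$ and $\alpha=1/(16\iota)$. For $0\le j\le\ell\le L$, create an independent gate $(\ell,j)$ with $\nu^2=2^{-j}$, $\epsilon^2=\alpha2^{-j}$ and parameter $\iota$. Start with empty datasets $\mathcal D_0,\dots,\mathcal D_L$.
>
> In round $t$, set $\mathcal X=\mathcal X_t$. For $\ell=0,\dots,L$:
> 1. For $j=0,\dots,\ell$, show $\mathcal X$ to gate $(\ell,j)$, with a flag that is independently live with probability $2^{-j}$. If the gate outputs a vector, play it, store the observation in $\mathcal D_\ell$, and end the round.
> 2. Let $\hat\theta_\ell$ be the ridge estimate on $\mathcal D_\ell$ with regularization 1. Remove from $\mathcal X$ every $x$ with $\max_{x'\in\mathcal X}\langle x'-x,\hat\theta_\ell\rangle>4\cdot2^{-\ell/2}$.
>
> If every gate passes, play any remaining action.

**Theorem 9.** Algorithm 2 uses $O(\iota^5)$ ensemble members in total and never redraws a perturbation. With probability at least $1-\delta$,
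$$
\mathrm{Reg}_T=O\big(\iota\sqrt{dT}\big),\qquad\text{where }\iota=O(\log(2NT/\delta)).
$$

This matches the $\Omega(\sqrt{dT})$ lower bound of Chu et al. (2011) up to logarithms. The table compares ensemble-based guarantees, omitting logarithmic factors from the regret.

| Result | Persistent | Members | Regret |
|---|---|---|---|
| Ash et al. (2022), re-randomized | no | $\log(T/\delta)$ | $d\sqrt T$ |
| Ash et al. (2022), incremental | yes | $\log(T/\delta)$ | $N\sqrt T$, multi-armed only |
| Lee and Oh (2024) | yes | $N\log T$ | $d^{3/2}\sqrt T$ |
| Janz et al. (2026) | yes | $d\log(T/\delta)$ | $d^{3/2}\sqrt T$ |
| Theorem 9 | yes | $\log^5(NT/\delta)$ | $\sqrt{dT}$ |

Theorem 9 shows that small persistent ensembles suffice beyond the multi-armed case. It changes the action rule and subsamples the training data, so it does not analyze the greedy algorithm of Ash et al. (2022) itself. It also requires finite, oblivious action sets, whereas Janz et al. (2026) allow a fixed infinite set.

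# Appendix

## A PROOF OF LEMMA 4

The construction resembles sign-based attacks on norm sketches (Ben-Eliezer et al., 2020), except that the learner chooses the harmful signs itself.

Take orthonormal vectors $e_0,\dots,e_k$ and set $\rho=k^{-1/2}$. Menu $t$ contains $e_t+\rho e_0$ and $e_t-\rho e_0$ with weight 1, and $e_0$ with weight 0. Let $s_t\in\{\pm1\}$ be the selected sign, and define
$$
g_t=W^\top e_t,\qquad Y_t=g_0-\rho\sum_{1\le i<t}s_ig_i,\qquad v_t=\frac1{1+(t-1)\rho^2}.
$$
For $t\le k$ we have $v_t\in[1/2,1]$. Projecting orthogonally to the selected vectors gives $\Sigma_te_t=e_t$ and $\Sigma_te_0=v_t(e_0-\rho\sum_{1\le i<t}s_ie_i)$. Hence
$$
\sigma_t^2(e_0)=v_t,\qquad \hat\sigma_t^2(e_0)=v_t^2\|Y_t\|^2/M,
$$
and the sign $s$ has probability proportional to $\|g_t+s\rho v_tY_t\|^\beta$.

Let $\mathcal F_t$ be generated by $g_0,\dots,g_{t-1}$ and $s_1,\dots,s_{t-1}$. The vector $g_t$ is independent of $\mathcal F_t$. With $A=\|g_t\|^2+\rho^2v_t^2\|Y_t\|^2$ and $B=\rho v_t\langle g_t,Y_t\rangle$,
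$$
\mathbb E[s_t\mid\mathcal F_t,g_t]=\tanh\big(\tfrac\beta2\operatorname{artanh}(2B/A)\big).
$$
This has the sign of $B$ and modulus at least $\tanh(\beta|B|/A)$. In particular, $\Gamma_t\triangleq\mathbb E[s_t\langle g_t,Y_t\rangle\mid\mathcal F_t]\ge0$. Moreover $\mathbb E\|Y_1\|^2=M$ and
$$
\mathbb E\|Y_{t+1}\|^2=\mathbb E\|Y_t\|^2+\rho^2M-2\rho\,\mathbb E\Gamma_t .
$$
It follows that $\mathbb E\|Y_t\|^2\le2M$ for all $t$ and $\sum_{t\le k}\mathbb E\Gamma_t\le M\sqrt k$. Fix $t\le k$ with $\mathbb E\Gamma_t\le M/\sqrt k$.

Let $r=80M/\sqrt k$, and suppose that $r<\|Y_t\|\le4\sqrt M$. With conditional probability at least $0.61-0.25>1/3$, both $|\langle g_t,Y_t\rangle|\ge r/2$ and $\|g_t\|^2\le4M$ hold. In that case $A\le20M$ and $|B|\ge20M/k$, so $\beta|B|/A\ge1$. Since $\tanh1>3/4$, we obtain $\Gamma_t\ge r/8=10M/\sqrt k$.

By Markov's inequality, $\mathbb P(r<\|Y_t\|\le4\sqrt M)\le1/10$ and $\mathbb P(\|Y_t\|>4\sqrt M)\le1/8$. Thus $\|Y_t\|\le r$ with probability at least $3/4$, and then $\hat\sigma_t^2(e_0)/\sigma_t^2(e_0)\le r^2/M=6400M/k$. ∎

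## B PROOF OF THEOREM 5

### B.1 Notation and tools

We use two standard results.

**Fact 10** (Bakry et al., 2014, Chapters 4 and 5). Consider a probability density proportional to $e^{-U}$ on a Euclidean space, where $U$ is smooth and $\nabla^2U\succeq\kappa I$ with $\kappa>0$. Every 1-Lipschitz function $\varphi$ satisfies $\operatorname{Var}\varphi\le1/\kappa$ and $\mathbb P(\varphi\ge\mathbb E\varphi+r)\le e^{-\kappa r^2/2}$ for $r\geq 0$.

**Fact 11** (Tropp, 2011). Let $X_1,\dots,X_t$ be adapted symmetric $n\times n$ matrices with $0\preceq X_s\preceq I$. For every real $\lambda$,
$$
\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_sX_s-(e^\lambda-1)\sum_s\mathbb E_{s-1}X_s\Big)\le n.
$$
This is Tropp's trace-exponential supermartingale, applied with $\log\mathbb E_{s-1}e^{\lambda X_s}\preceq(e^\lambda-1)\mathbb E_{s-1}X_s$.

We condition on $\zeta$, so that menus are deterministic functions of the history of indices. We consider only histories whose selected options have $w>0$ and $\sigma^2+\nu^2>0$, since all others have probability zero. There are finitely many histories, so the scores in (2) have a positive sum almost surely.

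We may assume that $d\le NT$. Indeed, along each history, rewrite the vectors in Gram–Schmidt coordinates in their order of appearance. This defines an environment in $\mathbb R^{NT}$ with the same Gram matrices. For a fixed history, (1) shows that the uncertainties and the joint law of the Gaussian vectors $R_t^\top x_{t,i}$ depend on the features only through that Gram matrix. The probability that the history occurs and (3) holds is therefore unchanged.

Set $n=d+T\le2NT$ and $\iota=\log(8NT/\delta)$, so that $\iota\ge2$ and $n\le e^\iota$. Let $G\in\mathbb R^{n\times M}$ stack $W$ above the rows $\xi_1^\top,\dots,\xi_T^\top$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.

### B.2 Proof of key step ①

**Lemma 12.** For every history there are linear maps $a_t:\mathbb R^d\to\mathbb R^n$, determined by $I_1,\dots,I_{t-1}$, such that
$$
R_t^\top x=G^\top a_t(x),\qquad\langle a_t(x),a_t(x')\rangle=x^\top\Sigma_tx'.
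$$
Let $b_{t,i}=a_t(x_{t,i})/(\sigma_t^2(x_{t,i})+\nu_{t,i}^2)^{1/2}$, with $b_{t,i}=0$ if the denominator vanishes, and let $b_t=b_{t,I_t}$. Then $\|b_{t,i}\|\le1$ and $\sum_tb_tb_t^\top\preceq4I$.

*Proof.* Define $a_1(x)=(x,0)$ and
$$
q_t=a_t(x_t)+\nu_te_{d+t},\qquad a_{t+1}(x)=a_t(x)-\frac{\langle a_t(x),q_t\rangle}{\|q_t\|^2}\,q_t .
$$
By induction, $a_t(x)$ is orthogonal to $q_1,\dots,q_{t-1}$ and to $e_{d+t},\dots,e_n$, and the vectors $q_t$ are pairwise orthogonal. If the two identities hold at time $t$, then $\|q_t\|^2=\sigma_t^2(x_t)+\nu_t^2$ and $\langle a_t(x),q_t\rangle/\|q_t\|^2=x^\top\gamma_t$. Comparing with (1) gives the identities at time $t+1$.

The bound $\|b_{t,i}\|\le1$ follows from $\|a_t(x)\|=\sigma_t(x)$. Finally, $b_t=q_t/\|q_t\|-(\nu_t/\|q_t\|)e_{d+t}$ with $\nu_t\le\|q_t\|$. For a unit vector $u$, Bessel's inequality for each of the two orthonormal families gives $\sum_t\langle b_t,u\rangle^2\le2+2$. ∎

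### B.3 Proof of key step ②

Define
$$
\omega_{t,i}=w_{t,i}\big(\sigma_t^2(x_{t,i})+\nu_{t,i}^2\big)^{\beta/2},\qquad
S_{t,i}(G)=\frac{\|G^\top b_{t,i}\|^2}{M}+1-\|b_{t,i}\|^2 .
$$
The score (2) equals $\omega_{t,i}S_{t,i}^{\beta/2}$.

Let $\chi$ be the convolution of $r\mapsto\max\{r,3/8\}$ with a smooth even probability density supported in $[-1/8,1/8]$. It is smooth, convex and nondecreasing. It equals $3/8$ for $r\le1/4$ and equals $r$ for $r\ge1/2$. Put $f(y)=\log\chi(\sqrt y)$ and $F_{t,i}=f(S_{t,i})$. The *clipped rule* is
$$
\pi_t(i)=\frac{\omega_{t,i}e^{\beta F_{t,i}(G)}}{Z_t(G)},\qquad Z_t(G)=\sum_i\omega_{t,i}e^{\beta F_{t,i}(G)} .
$$

If a history and a matrix $G$ satisfy (3), then $S_{t,i}\ge1/2$ throughout. Both rules then give this history the same probability conditionally on $G$. Hence the event (3) has the same probability under both rules. **In the rest of Appendix B, all probabilities refer to the clipped rule.**

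For $u\in\mathbb R^n$ and a function $F$ of $G$, let $\nabla_uF$ and $\Delta_uF$ be the gradient and Laplacian of $z\mapsto F(G+uz^\top)$ at $z=0\in\mathbb R^M$.

**Lemma 13.** Each $Z_t$ is smooth, even and convex in $G$. There is an absolute constant $c\ge1$ such that, for $F=F_{t,i}$, $b=b_{t,i}$ and all $G,H,u$,
$$
|D^2F[H,H]|\le\frac{c\|H^\top b\|^2}{M},\qquad
|\Delta_uF|\le c\langle b,u\rangle^2,\qquad
\|\nabla_uF\|^2\le\frac{c\langle b,u\rangle^2}{M}.
$$

*Proof.* The function $f$ is smooth, constant near zero, and equal to $\frac12\log y$ for $y\ge1/4$. So $Z_t$ is smooth and even, and $|f'(y)|$, $y|f''(y)|$ and $yf'(y)^2$ are bounded by an absolute constant $c_0\ge1$.

Write $S=S_{t,i}$. The function $\sqrt S$ is the Euclidean norm of an affine function of $G$, hence convex. Since $\beta\ge1$, the function $e^{\beta F}=\chi(\sqrt S)^\beta$ is convex as well.

We have $DS[H]=2\langle G^\top b,H^\top b\rangle/M$ and $D^2S[H,H]=2\|H^\top b\|^2/M$. Also $\|G^\top b\|^2\le MS$. The chain rule gives the first bound with $c=6c_0$. Summing it over the $M$ matrices $H$ with one column equal to $u$ and the others zero gives the second. The third follows from $\nabla_uF=2f'(S)\langle b,u\rangle G^\top b/M$. ∎

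We take $C_0=128c$. Fix $t\le T$ and $i\le N$, and write $h=(I_1,\dots,I_{t-1})$. Define
$$
u=u(h)=a_t(x_{t,i})/\sigma_t(x_{t,i}),\qquad z=G^\top u,
$$
so that $\hat\sigma_t^2(x_{t,i})/\sigma_t^2(x_{t,i})=\|z\|^2/M$. If option $i$ is absent or has zero uncertainty, it cannot violate (3), and we set $u=e_1$.

### B.4 Proof of key step ③

**Lemma 14.** $\mathbb P(\|z\|^2>(1+\eta)M)\le e^{-\iota}$.

*Proof.* Let $\tau_s=E_s/Z_s(G)$, where the $E_s$ are independent standard exponential variables, independent of everything else. Given $G$, the joint density of $(I_s,\tau_s)_{s<t}$ is
$$
\prod_{s<t}\omega_{s,I_s}\,e^{\beta F_{s,I_s}(G)}\,e^{-\tau_sZ_s(G)}.
$$
Given $(h,\tau)$, the matrix $G$ therefore has density proportional to $e^{-U}$, where
$$
U(G)=\tfrac12\|G\|_F^2-\beta\sum_{s<t}F_{s,I_s}(G)+\sum_{s<t}\tau_sZ_s(G).
$$
Lemma 12 gives $\sum_s\|H^\top b_s\|^2\le4\|H\|_F^2$. By Lemma 13, $\nabla^2U\succeq\kappa I$ with $\kappa=1-4c\beta/M\ge1-\eta/8$.

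Under this conditioning $u$ is fixed. Since $U$ is even, $z$ has mean zero. Fact 10 bounds the variance of each coordinate of $z$ by $1/\kappa$, so $\mathbb E[\|z\|\mid h,\tau]\le\sqrt{M/\kappa}$. The map $G\mapsto\|G^\top u\|$ is 1-Lipschitz. Hence, with conditional probability at least $1-e^{-\iota}$,
$$
\|z\|^2\le\frac{(\sqrt M+\sqrt{2\iota})^2}{\kappa}\le\frac{(1+\eta/8)^2}{1-\eta/8}\,M\le(1+\eta)M.\qquad∎
$$

### B.5 Proof of key step ④

We no longer condition on the clocks. Let $p_h(G)=\prod_{s<t}\pi_s(I_s)>0$ be the probability of $h$ given $G$, and define
$$
\Lambda(h,G)=\Big\|\sum_{s<t}\sum_j\pi_s(j)\,b_{s,j}b_{s,j}^\top\Big\|_{\rm op},\qquad \mathcal Q=2c\beta(2+\Lambda).
$$

**Lemma 15.** For all $(h,G)$ we have $\Delta_u\log p_h\ge-\mathcal Q$. Moreover,
$$
\varrho\triangleq\mathbb E(\mathcal Q-\eta M/4)_+\le\tfrac M2e^{-3\iota/\eta}.
$$

*Proof.* Differentiating $\log Z_s$ twice gives
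$$
\Delta_u\log Z_s=\beta\sum_j\pi_s(j)\Delta_uF_{s,j}+\beta^2\sum_j\pi_s(j)\|\nabla_uF_{s,j}\|^2-\beta^2\Big\|\sum_j\pi_s(j)\nabla_uF_{s,j}\Big\|^2.
$$
By Lemma 13 and $\beta\le M$, this is at most $2c\beta\sum_j\pi_s(j)\langle b_{s,j},u\rangle^2$. Lemmas 12 and 13 also give $\beta\sum_s\Delta_uF_{s,I_s}\ge-4c\beta$. Combining these bounds proves the first claim.

Next, condition on $G$ and apply Fact 11 to $X_s=b_sb_s^\top$ with $\lambda=-1$. Since $1-e^{-1}\ge1/2$ and $\sum_sX_s\preceq4I$, we obtain $\mathbb Ee^{\Lambda/2}\le e^4n$. Using $y_+\le e^{y/2}$,
$$
\varrho\le2c\beta\,e^5n\,\exp\Big(-\frac{\eta M}{16c\beta}\Big)\le\frac M2\,e^{4\iota}e^{-8\iota/\eta}\le\frac M2e^{-3\iota/\eta}.\qquad∎
$$

**Lemma 16.** $\mathbb P(\|z\|^2<(1-\eta)M)\le2e^{-\iota}$.

*Proof.* As in Herbst's argument, we derive a differential inequality for the Laplace transform $\Phi(\lambda)=\mathbb Ee^{-\lambda\|z\|^2/2}$. Let $\lambda\in[0,\eta/4]$ and $a=1+\lambda$.

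Fix $h$ and write $G=G^\perp+uz^\top$. Under the standard Gaussian law, $z$ is standard Gaussian in $\mathbb R^M$ and independent of $G^\perp$. By Lemma 13, $p_h$ and its first two derivatives in $z$ are bounded. Integrating by parts twice with $G^\perp$ fixed gives
$$
\int(a^2\|z\|^2-aM)\,e^{-a\|z\|^2/2}p_h\,dz=\int e^{-a\|z\|^2/2}\,\Delta_up_h\,dz\ \ge-\int\mathcal Q\,e^{-a\|z\|^2/2}p_h\,dz .
$$
The inequality uses $\Delta_up_h=p_h(\Delta_u\log p_h+\|\nabla_u\log p_h\|^2)$ and Lemma 15.

Divide by $(2\pi)^{M/2}$, integrate over $G^\perp$, and sum over $h$. Since $p_h(G)$ is the conditional probability of $h$, this yields
$$
-2a^2\Phi'(\lambda)-aM\Phi(\lambda)\ \ge-\mathbb E\big[\mathcal Qe^{-\lambda\|z\|^2/2}\big]\ \ge-\frac{\eta M}4\Phi(\lambda)-\varrho .
$$
Put $m=(1-\eta/2)M$. Since $1\ge1/a\ge1-\eta/4$, we get $-2\Phi'\ge m\Phi-\varrho$. Integrating from $\Phi(0)=1$ gives
$$
\Phi(\lambda)\le e^{-m\lambda/2}+\varrho/m\le e^{-m\lambda/2}+e^{-3\iota/\eta}.
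$$
Take $\lambda=4\iota/(\eta M)$, which is at most $\eta/4$. By Markov's inequality,
$$
\mathbb P\big(\|z\|^2<(1-\eta)M\big)\le e^{\lambda(1-\eta)M/2}\Phi(\lambda)\le e^{-\lambda\eta M/4}+e^{\lambda M/2-3\iota/\eta}\le2e^{-\iota}.\qquad∎
$$

### B.6 Putting everything together

By Lemmas 14 and 16 and a union bound over $(t,i)$, the event (3) fails under the clipped rule with probability at most $3NTe^{-\iota}\le\delta$. By Section B.3, the same holds under the $\beta$-rule. Averaging over $\zeta$ proves Theorem 5. ∎

## C PROOFS OF THE REMAINING RESULTS OF SECTION 4

**Proof of Corollary 6.** Lemma 4 rules out $M<k/12800$. Theorem 5 gives the upper bound in terms of $\beta$. In the noiseless case, $\hat\sigma_t^2(x)=\|W^\top\Sigma_tx\|^2/M$ and $\sigma_t^2(x)=\|\Sigma_tx\|^2$. Calibration therefore also follows from $\|WW^\top/M-I\|_{\rm op}\le1/2$. This holds with probability at least $1-\delta$ once $M$ exceeds an absolute constant times $d+\log(2/\delta)$ (Vershynin, 2018, Theorem 4.6.1). ∎

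**Proof of Theorem 7.** Represent PASS by the option $(0,\sqrt{\epsilon^2+\nu^2},1)$. Represent each candidate by $(x,\nu,1)$ in a live round and by $(x,\nu,0)$ in a frozen round. Actual outputs in frozen rounds affect neither the ensemble nor later menus, so Assumption 2 holds. By Theorem 5 with $N+1\le2N$ options, the ensemble is $(1/2,\delta/2)$-calibrated.

Call a draw *bad* if its score is at most $e^{-\iota}$ times the largest score of its round. The probability that any draw is bad is at most $2NTe^{-\iota}\le\delta/2$. Assume that calibration holds and that no draw is bad.

Let $\alpha=\epsilon^2/\nu^2\le1$. Both $\frac{1+2\alpha}{1+\alpha}$ and $\frac{1+\alpha}{1+\alpha/2}$ are at least $1+\alpha/3\ge e^{\alpha/4}$, and $(e^{\alpha/4})^{\beta/2}=e^\iota$. Consequently, PASS implies $\hat\sigma_t^2(x)\le2\epsilon^2$ for all candidates, which gives (i). Likewise, every returned vector has $\hat\sigma_t^2(x)\ge\epsilon^2/2$, so $\sigma_t^2(x)\ge\epsilon^2/3$. Each update then multiplies $\det\Sigma_t^{-1}$ by $1+\sigma_t^2(x)/\nu^2\ge e^{\alpha/4}$, which gives (ii). ∎

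**Proof of Corollary 8.** On the event of Theorem 7, part (ii) and the inequality of arithmetic and geometric means show that $y=K/d$ satisfies
$$
y\le4\log(1+y/\epsilon^2)\le4\log(1+y)+8\log(1/\epsilon)\le y/2+5+8\log(1/\epsilon).
$$
Hence $K<T$, and a PASS occurs.

The selections are independent of the labels. For any such design, with noise $\varepsilon_s$ that is $\nu_s$-sub-Gaussian, the ridge estimate satisfies
$$
\langle x,\hat\theta-\theta^\star\rangle=-x^\top\Sigma\theta^\star+\sum_s\frac{x^\top\Sigma x_s}{\nu_s^2}\,\varepsilon_s .
$$
Since $\Sigma\preceq I$, the first term has modulus at most $(x^\top\Sigma x)^{1/2}$. The second is sub-Gaussian with variance proxy at most $x^\top\Sigma x$. Therefore, for $r>0$,
$$
\mathbb P\Big(|\langle x,\hat\theta-\theta^\star\rangle|>(1+\sqrt{2r})\,(x^\top\Sigma x)^{1/2}\Big)\le2e^{-r}.\tag{4}
$$
Take $r=\log(2N/\delta)$, apply a union bound over $\mathcal X$, and use part (i). ∎

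## D PROOF OF THEOREM 9

Each gate has $\beta=128\iota^2$ and $O(\iota^3)$ members. There are at most $(L+1)^2$ gates, which gives the bound on the total size. We assume $d\le T$, since otherwise the claim follows from $\mathrm{Reg}_T\le2T$.

**Independence.** Give each layer its own independent copy of the reward noise sequence. This does not change the law of the interaction, because the layer that plays in a round is determined before that round's noise is read.

Order the gates lexicographically. The sets shown to a gate depend only on earlier gates and on the noise of earlier layers. Theorem 7 thus applies to each gate, with failure probability at most $32NTe^{-\iota}$. Also, the rounds and actions stored in $\mathcal D_\ell$ are independent of the noise of layer $\ell$, so (4) applies to $\hat\theta_\ell$.

**Subsampling does not overstate the data.** Fix a layer $\ell$ and a round $t$. Let $A_j$ be the matrix $\Sigma^{-1}$ of gate $(\ell,j)$ at the start of round $t$. Let $B_j$ be the sum of $xx^\top$ over all its earlier vector outputs, live or frozen. The design matrix of $\mathcal D_\ell$ is $V=I+\sum_{j\le\ell}B_j$, and $A_0=I+B_0$.

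For $j\ge1$, condition on the randomness of all earlier gates and on the noise of earlier layers. This fixes $A_{j-1}$ and determines whether gate $(\ell,j-1)$ satisfies Theorem 7(i). Suppose it does. Every vector shown to gate $(\ell,j)$ before round $t$ was passed by gate $(\ell,j-1)$, whose uncertainties only decrease. Thus
$$
x^\top A_{j-1}^{-1}x\le4\alpha2^{-(j-1)}=8\alpha2^{-j}.
$$
For $s<t$, let $x_s$ be the output of gate $(\ell,j)$, with $x_s=0$ if it passes or is not consulted. Let $m_s$ indicate a live flag, and set
$$
X_s=\frac{2^jm_s}{8\alpha}\,A_{j-1}^{-1/2}x_sx_s^\top A_{j-1}^{-1/2}\preceq I.
$$
The flag does not affect the output of its own round. We may therefore reveal $m_s$ after $x_s$, and its conditional mean is $2^{-j}$. Fact 11 with $\lambda=1$ and Markov's inequality give $\sum_sX_s\preceq2\sum_s\mathbb E_{s-1}X_s+\iota I$, except with probability $de^{-\iota}$. Since $8\alpha\iota=1/2$, this reads
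$$
A_j\preceq I+2B_j+\tfrac12A_{j-1}.
$$
Iterating over $j$ gives $A_\ell\preceq2V$.

**Elimination is correct.** If all gates of layer $\ell$ pass, then every current candidate satisfies
$$
x^\top V^{-1}x\le2x^\top A_\ell^{-1}x\le8\alpha2^{-\ell}=2^{-\ell}/(2\iota).
$$
By (4) with $r=\iota$, its reward is estimated within $2\cdot2^{-\ell/2}$. Over all rounds and actions, (4) fails with probability at most $2NTe^{-\iota}$ per layer.

By induction on $\ell$, an optimal action survives, and every survivor of layer $\ell$ has gap at most $8\cdot2^{-\ell/2}$. An action played by layer $\ell$ thus has gap at most $12\cdot2^{-\ell/2}$. This also holds for $\ell=0$, since all gaps are at most 2. An action played after all layers has gap at most $8/\sqrt T$.

**Each layer plays rarely.** Suppose gate $(\ell,j)$ outputs $n_j$ vectors and trains on $K_j$ of them. Theorem 7(ii) and $2^j\le2T$ give
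$$
K_j\le\frac{4d}{\alpha}\log(1+2T^2)\le64d\iota^2 .
$$
Apply Fact 11 in dimension one to the training indicators, with $\lambda=-1$. It gives $2^{-j}n_j/2\le K_j+\iota$, except with probability $e^{-\iota}$. Hence $n_j\le130d\iota^22^j$, and layer $\ell$ plays at most $260d\iota^22^\ell$ times.

**Putting everything together.** Since $L+1\le T$ and $d\le T$, the total failure probability is at most
$$
T^2\big(32NT+Td+1+2NT\big)e^{-\iota}\le36NT^4e^{-\iota}=\delta .
$$
Outside this event,
$$
\mathrm{Reg}_T\le8\sqrt T+12\sum_{\ell=0}^{L}2^{-\ell/2}\min\{T,\,260d\iota^22^\ell\}.
$$
The summands increase geometrically until the two arguments of the minimum cross, and decrease geometrically afterwards. Each is at most $\iota\sqrt{260\,dT}$. Therefore $\mathrm{Reg}_T=O(\iota\sqrt{dT})$. ∎
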